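# All Locally Optimal Threshold Policies for Persistent Monitoring on Graphs Can Be Arbitrarily Poor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the threshold-based controllers proposed by Zhou, Cassandras, Yu and Andersson for persistent monitoring on graphs, which are tuned by gradient descent using Infinitesimal Perturbation Analysis (IPA). Later work observed poor local optima and addressed them through better initialization. We show that no initialization suffices in general. For every $K$, we construct one-agent, finite-horizon instances with widely different target rates in which some threshold policy is nearly optimal among all trajectories, while every local minimizer of the cost is more than $K$ times worse. From every initial point and for all nonsummable step sizes, the IPA iteration exceeds this factor infinitely often. The first construction has three collinear targets and assumes zero diagonal thresholds and priority to the nearest neighbor. The second has four targets and five way points and leaves all thresholds free. On its directed version, neither reordering the neighbors nor selecting the largest threshold violation removes the difficulty.

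## I. Introduction

In persistent monitoring on a graph, agents travel between targets whose uncertainty grows while they are unattended and falls while they are visited. The objective is to minimize the mean total uncertainty. Zhou, Cassandras, Yu and Andersson [1] let an agent decide when to leave a node, and where to go, by comparing local uncertainties with thresholds. They seek locally optimal thresholds by gradient descent, with gradients supplied by IPA [2]. They expect this process to improve the visiting sequence as well as the dwell times. For one agent, assuming an optimal visiting sequence and convergence of the derivatives, they conclude that the diagonal thresholds should be zero, so that each visit empties its target.

Welikala and Cassandras [3] found that randomly initialized descent often ends at a poor local optimum, and designed a greedy initialization. They also changed the rule for selecting the next node. The same difficulty motivated their receding horizon controller [4]. These findings concern *some* local optima. They leave open whether a good one always exists. That question concerns the best local optimum, in the spirit of the price of stability for games [5], and to our knowledge it has not been settled.

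It is classical that IPA does not account for jumps in the cost [6]. Suh et al. [7] illustrate how gradient descent can run over such a jump in mechanical systems. Nota and Thomas [8] give a reinforcement learning example in which an update that is not a gradient converges to the worst policy. The general danger of discontinuities is therefore known. Here the system is deterministic, and IPA returns the true gradient wherever the event sequence is locally constant.

The contribution of this paper is to show that the best local optimum can be worse than the best threshold policy by any prescribed factor. In our instances, every policy of low cost makes the agent wait away from the most important target, because it needs the wait in order to choose its route correctly. Shortening the wait always lowers the cost, until the route changes. Thus one fixed direction is a descent direction on the *entire* set of low-cost policies. Theorem 1 proves this for three targets under the selection rule and zero diagonal of [1]. Theorem 2 uses way points to remove the restriction on the diagonal, and on a directed graph it also covers the selection rule of [3]. Both constructions use sparse graphs, light load and very unequal rates.

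Section II gives the model and the two instances. Section III reviews IPA and derives the estimate we need. Section IV proves the results. Section V gives a numerical illustration, and Section VI concludes.

## II. Problem Formulation

One agent moves at unit speed along the straight edges of a graph with nodes $X_i\in\mathbb R^2$. A neighbor of $i$ is a node that can be reached from $i$ along one edge.

**Target uncertainty model.** A *target* $i$ has a state $R_i\ge0$ and a rate $A_i\in(0,B)$. When the agent is elsewhere, $\dot R_i=A_i$. When it is at $X_i$, we have $\dot R_i=A_i-B$ until $R_i$ reaches zero, where it remains. As in [1], the graph may also contain *way points*, for which $R_i\equiv0$.

**Objective function.** Let $J^*$ be the infimum, over all agent trajectories, of
$$J=\frac1T\int_0^T\sum_iR_i(t)\,dt .$$

**Parametric control.** Let $\Theta=(\theta_{ij})\ge0$. A neighbor $j$ is *active* at $i$ if $R_j\ge\theta_{ij}$. The agent leaves $i$ at the first time when $R_i\le\theta_{ii}$ and some neighbor is active. If it stays only because no neighbor is active, we say that it *waits*. Waiting at a target continues to drain that target.

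We consider two rules for selecting among active neighbors:

- The *proximity rule* of [1] selects the nearest one.
- The *largest-excess rule* of [3] maximizes $R_j-\theta_{ij}$. We break ties in a fixed order and retain the non-strict activity test of [1].

The parametric problem is to minimize the resulting cost $J(\Theta)$.

**Two instances.** Let $L$ and $n$ be positive integers. Both instances contain a target $1$ at the origin, where the agent starts, and a distant target $f$. We set
$$A_1=1,\quad A_f=n^{-6},\quad B=n^6,\quad T=2Ln^5,\quad R_1(0)=R_f(0)=0 .$$

*Instance I* is the undirected path $1-2-f$, with $X_2=(1,0)$, $X_f=(n^2,0)$, $A_2=n^{-2}$ and $R_2(0)=0$.

*Instance II* has targets $2,3$ with $A_2=A_3=n^{-2}/2$ and $R_2(0)=R_3(0)=1$, and way points $u_1,u_2,v,w_1,w_2$. With $\eta=1/n$, the positions are

| $2$ | $u_1$ | $u_2$ | $3$ | $v$ | $w_1$ | $w_2$ | $f$ |
|---|---|---|---|---|---|---|---|
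| $(1,0)$ | $(1,2\eta)$ | $(1,3\eta)$ | $(1,5\eta)$ | $(0,\eta)$ | $(-2\eta,\eta)$ | $(0,4\eta)$ | $(-n^2,\eta)$ |

The edges form a short ring and a long loop:
$$1\to2\to u_1\to u_2\to3\to v\to1,\qquad v\to w_1\to f\to w_2\to v .$$
In the *directed version* they can be used only as shown. In the *undirected version* they can be used both ways.

## III. Infinitesimal Perturbation Analysis (IPA)

Fix a direction $\xi$ in the space of thresholds, and let a prime denote differentiation in that direction. IPA differentiates the trajectory with its sequence of events held fixed. In this model it reduces to the following rules [1, Sec. III], [2]:

- If an event occurs because $R_i$ reaches a level $\theta$ with slope $\sigma$, its time satisfies $\tau'=(\theta'-R_i')/\sigma$.
- An arrival has the same time derivative as the preceding departure.
- $R_i'$ is constant between events. It jumps by $(\sigma^--\sigma^+)\tau'$ when the slope of $R_i$ changes from $\sigma^-$ to $\sigma^+$.

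Then
$$J'=\langle\xi,\nabla J\rangle=\frac1T\sum_i\int_0^TR_i'\,dt.$$
Coinciding events may be processed in any order. Our estimates hold for every such choice.

A *service* is a visit at which the agent stops at a target. A *gap* of a target is a maximal time interval between its services, including the initial and final intervals.

**Lemma 1.** *Suppose that $B\ge3A_i$, that $\theta_{ii}'=0$, and that every completed service of target $i$ ends with $R_i\in\{0,\theta_{ii}\}$. Suppose also that all arrival and departure times satisfy $|\tau'|\le m$. Let $I$ be the contribution to $\int_0^TR_i'\,dt$ of a gap of length $g$ and the service following it. Then:*

*(a) if that service returns $R_i$ to its level at the start of the gap, $I=\frac{B}{B-A_i}A_igg'$;*

*(b) in all cases, $|I|\le3m\max_tR_i(t)$;*

*(c) $\left|\int_0^TR_i'\,dt\right|\le3m\,(R_i(0)+A_iT)$.*

**Proof.** Let the gap be $[y,t]$. Let $d$ be the time for which $R_i$ then decreases before $T$, and let $\Delta=(B-A_i)d$ be the amount removed. The level at $y$ has zero derivative, so $R_i'=-A_iy'$ in the gap. During the decrease $R_i'=-A_iy'+Bt'$, and while $R_i$ is held at zero $R_i'=0$. Hence
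$$I=-A_iy'(g+d)+Bt'd .$$
Substituting $\Delta=A_ig$ gives (a). In general $|I|\le m(A_ig+2\Delta)$, which gives (b). Summing over all gaps gives (c), since the total amount removed is at most $R_i(0)+A_iT$. ∎

**IPA-based gradient descent.** The algorithm of [1] is
$$\Theta^{(l+1)}=\max\{\Theta^{(l)}-\beta_l\nabla J(\Theta^{(l)}),\,0\},\tag{1}$$
with the maximum taken entrywise. We allow any step sizes with $\beta_l>0$ and $\sum_l\beta_l=\infty$. When the diagonal is restricted to zero, only the other entries are updated.

**Definition 1.** An instance is *$(K,\varepsilon)$-deceptive* if:

(i) some $\Theta$ satisfies $J(\Theta)\le(1+\varepsilon)J^*$;

(ii) every local minimizer of $J$ satisfies $J(\Theta)>KJ^*$;

(iii) every sequence generated by (1) satisfies $J(\Theta^{(l)})>KJ^*$ for infinitely many $l$.

In particular, (iii) implies that every fixed point of (1) costs more than $KJ^*$.

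## IV. One-Agent Case Analysis

Fix $K\ge1$ and an integer $L\ge45K$. Asymptotic notation refers to $n\to\infty$. Its constants may depend on $K$ and $L$, but never on $\Theta$ or on the trajectory.

An *excursion* is a maximal interval during which the agent is away from target $1$. A *round* is an excursion that reaches another target. A round is *far* if it reaches $f$, and *near* if it returns to $1$ without doing so.

We first bound $J^*$ by the classical square-root argument for systems with setup times (compare [9]).

**Lemma 2.** *In both instances, $J^*\ge(4-2/L-o(1))/n$.*

**Proof.** It suffices to consider trajectories with $J\le4/n$. A round has length $g\ge1$ and contributes at least $g^2/2$ to $\int R_1$. The total length $S$ of all rounds is therefore at most $2TJ=o(T)$.

Let there be $p-2$ completed rounds, of which $q-2$ are far. Near rounds have length at least $2$, and completed far rounds have length at least $2n^2$. The time outside all rounds consists of at most $p$ intervals. The time outside the far rounds consists of at most $q$ intervals. The targets other than $1$ and $f$ have total rate $n^{-2}$. The Cauchy–Schwarz inequality gives
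$$TJ\ge 2(p-q)+2n^4(q-2)+\frac{(T-S)^2}{2n^2p}+\frac{(T-S)^2}{2n^6q}.$$
Minimizing over real $p,q>0$ yields $TJ\ge(4-o(1))T/n-4n^4$. ∎

Call a trajectory, or a matrix producing it, *good* if $J<5K/n$. In both instances we will construct a policy with $J\le(4+o(1))/n$. By Lemma 2, this proves (i) with $\varepsilon=1/L$. It also shows that every $\Theta$ with $J(\Theta)\le KJ^*$ is good.

**Lemma 3.** *Every good trajectory has the following properties.*

*(a) $R_1=O(n^2)$ throughout. Every excursion lasts $O(n^2)$, and draining any target takes time $o(1)$.*

*(b) Every target is visited both in $[0,T/3]$ and in $[2T/3,T]$.*

*(c) There are $O(n^4)$ rounds, of total length $O(n^4)$, and $O(1)$ of them are far. Moreover, $\Omega(n^4)$ rounds begin before $T/2$.*

**Proof.** We have $TJ<10KLn^4$. Since $R_1(0)=0$ and $\dot R_1\le1$, we have $R_1(t)^2/2\le TJ$. All other states are $O(n^3)$, while $B=n^6$. This proves (a).

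Leaving any target unvisited for time $T/3$ contributes at least $n^{-6}T^2/18=2L^2n^4/9\ge10KLn^4$ to $TJ$. This proves (b).

The upper bounds in (c) follow from $\sum g^2\le2TJ$, because $g\ge1$ for all rounds and $g\ge n^2$ for far rounds. If $r$ rounds begin before $T/2$, the argument of Lemma 2 gives
$$TJ\ge\frac{(T/2-O(n^4))^2}{2n^2(r+1)}.$$
Hence $r=\Omega(n^4)$. ∎

Suppose that a good policy satisfies the hypotheses of Lemma 1 at every target. Let $\mathcal C$ be a set of rounds that start with $R_1=0$ and are followed by a service that empties target $1$. If $\mathcal C$ contains all but $O(1)$ excursions, then
$$TJ'=\frac{B}{B-1}\sum_{j\in\mathcal C}g_jg_j'+O(mn^3),\tag{2}$$
where $g_j$ is the length of round $j$. To see this, apply Lemma 1(a) to $\mathcal C$, Lemma 1(b) to the remaining gaps of target $1$, and Lemma 1(c) to the other targets. All effects of the end of the horizon are included in the error term.

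### A. Three collinear targets

**Theorem 1.** *Let $K\ge1$ and let $L\ge45K$ be an integer. For all sufficiently large $n$, Instance I is $(K,1/L)$-deceptive under the proximity rule with the diagonal thresholds restricted to zero.*

**Proof.** Write $h=\theta_{12}/A_2$, $h_f=\theta_{2f}/A_f$ and $\gamma=A_2/(B-A_2)$.

*Step 1: a nearly optimal policy.* Take $h=2n$, $h_f=2n^5$, $\theta_{21}=1+1/n$ and $\theta_{f2}=0$. On arriving from $1$, the agent empties target $2$ before target $1$ becomes active. It goes to $f$ if $f$ becomes active before $1$, and otherwise returns. The trajectory therefore has:

- at most $T/(2n)$ short excursions, each of length at most $2+o(1)$;
- at most $L$ excursions toward $f$, each of length at most $(2+o(1))n^2$;
- gaps of target $2$ of length at most $(2+o(1))n$, apart from $O(1)$ gaps of length $O(n^2)$;
- gaps of $f$ of length at most $(2+o(1))n^5$.

A gap of length $g$ and its service contribute at most $(1+o(1))A_ig^2/2$ to $TJ$. Each of the four items thus contributes at most $(1+o(1))T/n$. Hence $J\le(4+o(1))/n$, which proves (i).

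*Step 2: every good policy waits at target 2.* Let $\Theta$ be good. The agent spends time $T-O(n^4)$ at target $1$, in $O(n^4)$ stays of length at most $\max\{h,o(1)\}$. Hence $h=\Omega(n)$. Each trip from $2$ to $1$ contributes at least $\theta_{21}$ to $TJ$, and there are $\Omega(n^4)$ such trips. Hence $\theta_{21}=O(1)$.

Let $s_j$ be the start of round $j$. Let $y_j$ be the time in that round when the agent leaves $2$ for $1$, and put $y_0=0$. Since $h=\Omega(n)$, we have $s_j=y_{j-1}+h$. When target $2$ is first emptied in a round, $R_1$ therefore always has the same value,
$$x=1+\gamma(h+1).$$

If $\theta_{21}\le x$, the agent always returns immediately to the nearer neighbor $1$. It then never visits $f$, contrary to Lemma 3(b). Thus $\theta_{21}>x$, and in every near round the agent waits at $2$ until $R_1=\theta_{21}$. For such a round,
$$g_j=\theta_{21}+1,\qquad y_j=y_{j-1}+h+\theta_{21}.\tag{3}$$
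A far round visits $f$ only once, because $R_1>\theta_{21}$ on the way back. Also $\theta_{2f}>0$, since otherwise there would be no near rounds.

*Step 3: the derivative.* Let $\xi$ be the fixed direction given by
$$\theta_{21}'=1,\qquad h'=-1,\qquad h_f'=-1,\qquad\theta_{f2}'=0 .$$
By (3), a near round has $g_j'=1$ and $y_j'=y_{j-1}'$.

A far round contains $O(1)$ events. Each of their times is an affine function of earlier event times and of $h,h_f$, with linear coefficients of total size $O(1)$. There are only $O(1)$ far rounds, so $m=O(1)$. Now (2), applied to the near rounds other than possibly the last, gives
$$TJ'=\Omega(n^4)-O(n^3).$$
Consequently there is $c=c(n,K,L)>0$ such that $J'\ge c$ at every good $\Theta$.

*Step 4: the iteration.* At a good matrix, the three entries on which $\xi$ is nonzero are positive. They are also at most $T+1$, since the corresponding edges are used. If two consecutive iterates are good, the projection in (1) does not affect these entries, and
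$$\langle\xi,\Theta^{(l+1)}\rangle\le\langle\xi,\Theta^{(l)}\rangle-c\beta_l .$$
The left side is bounded on the good set, whereas $\sum_l\beta_l=\infty$. The iterates cannot all be good from some point on. This proves (iii).

*Step 5: local minimizers.* Let $\Theta$ be good. Consider $\Theta-\epsilon\xi$ for small $\epsilon>0$, at first with the route of $\Theta$ prescribed. Each departure occurs once the current target is drained and the prescribed next node is active. The event times are then continuous and piecewise affine in $\epsilon$.

We check that the policy does follow this route. Let $\phi$ be the latest departure from $f$, and let $y$ be the next departure from $2$. Put $\phi=y=0$ before the first visit to $f$. The $r$-th subsequent round avoids $f$ exactly when
$$\phi+h_f\ge y+r(h+\theta_{21}).\tag{4}$$
Along the ray, $h+\theta_{21}$ is constant and $h_f$ increases at rate $1$. The difference $y-\phi$ changes at rate $O(\gamma)$, because its only variable part is a draining time at $2$. Thus (4) remains true where it was true, even with equality. Where it was false, it remains false by continuity. The inequality $\theta_{21}>x$ also persists.

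It follows that $J(\Theta-\epsilon\xi)$ is continuous and piecewise quadratic for small $\epsilon\ge0$, and that these matrices remain good. By Step 3, the cost strictly decreases along the ray. This proves (ii). ∎

**Remark 1.** If an iterate reaches $\theta_{21}\le1$, the agent never visits $f$. No event time then depends on $\theta_{21}$, so (1) never changes this entry again, and $f$ is abandoned permanently.

### B. Free thresholds and other selection rules

In Instance I the wait is needed only because target $1$ has priority over $f$. In Instance II the agent cannot see $f$ from the branching node $v$. It has to keep time by other means, and we show that it can do so only through a slowly decreasing wait at $u_2$.

**Theorem 2.** *Let $K\ge1$ and let $L\ge45K$ be an integer. For all sufficiently large $n$, Instance II is $(K,1/L)$-deceptive with all thresholds free, in each of the following cases:*

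*(a) the undirected version under the proximity rule;*

*(b) the directed version under the proximity rule or the largest-excess rule.*

We need two lemmas, each valid in all these cases.

**Lemma 4.** *Let $\Theta$ be good. Every completed excursion follows $1,2,u_1,u_2,3,v$ and then returns to $1$, either directly or after one traversal of the loop. The agent waits only at $1$, at $u_2$, or at the way point preceding $f$.*

*At $v$ it goes to $1$ if $R_1>\theta_{v1}$ and enters the loop if $R_1<\theta_{v1}$. Equality is always resolved in the same way. Moreover, $\theta_{v1}=O(1)$.*

**Proof.** A neighboring way point is either always active, in which case we call it *open*, or never active. The agent never waits at a node with an open neighbor. By Lemma 3, it reaches every target and afterwards returns to $1$.

In the directed version this forces all way points to be open. Both selection rules then give the stated decision at $v$.

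Consider the undirected version. Since $f$ is visited, $w_1$ or $w_2$ is open at $v$. Both are nearer to $v$ than $3$ is, so the move $v\to3$ is never made. Target $3$ must therefore be reached through $1,2,u_1,u_2$. By the order of the distances, this requires that:

- $v$ is not open at $1$;
- $u_1$ is open at $2$, and $u_2$ is open at $u_1$;
- $u_1$ is not open at $u_2$.

These conditions force the moves from $1$ to $3$. Both neighbors of $3$ are way points, so the agent always leaves $3$ by the same edge. This edge leads to $v$, as otherwise the agent would never return.

Let $w$ be the nearest open way point at $v$, and let $\tilde w$ be the other way point of the loop. Since $f$ is reached, $v$ is not open at $w$. The agent always leaves $f$ by the same edge. In order to return, it must use $\tilde w$, where $v$ must be open and is then always selected. The route is thus as in the directed version, with the loop possibly reversed.

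Finally, in every completed round $R_1\ge\theta_{v1}-1$ during the unit of time before the agent leaves $v$ for $1$. Lemma 3(c) gives $\theta_{v1}=O(1)$. After one traversal of the loop $R_1\ge2n^2$, so the agent then goes to $1$. ∎

We next describe any trajectory of this form with $\theta_{22},\theta_{33}<1$. Every visit to $2$ or $3$ then ends at the diagonal threshold. Put $a=n^{-2}/2$ and $\gamma=a/(B-a)$, and define
$$h_2=\frac{\theta_{12}-\theta_{22}}a,\qquad h_3=\frac{\theta_{u_23}-\theta_{33}}a,$$
$$p_2=(1+\gamma)(h_2+1),\qquad p_3=(1+\gamma)(h_3+2\eta),\qquad\delta=p_2-p_3 .$$

In round $j$, let $s_j,y_j,z_j$ be the departure times from $1,2,3$. Put $\lambda_j=z_j-y_j$, and let $x_j$ be the value of $R_1$ on first reaching $v$. For every round except the very first, $s_j\ge y_{j-1}+h_2$ and
$$
\begin{aligned}
y_j&=(1+\gamma)(s_j+1)-\gamma y_{j-1},\\
z_j&=\max\{z_{j-1}+p_3,\ (1+\gamma)(y_j+5\eta)-\gamma z_{j-1}\}.
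\end{aligned}\tag{5}
$$
The first term of the maximum is strictly larger exactly when the agent waits at $u_2$.

Call round $j$ *regular* if the agent has emptied target $1$ and is waiting there when $2$ becomes active. Then $s_j=y_{j-1}+h_2$, and (5) becomes
$$
\begin{aligned}
y_j&=y_{j-1}+p_2,\qquad x_j=\bar x+\lambda_j,\\
\lambda_j&=\max\{\lambda_{j-1}-\delta,\ \lambda^*-\gamma(\lambda_{j-1}-\lambda^*)\},
\end{aligned}\tag{6}
$$
where
$$\lambda^*=5\eta+\gamma(h_2+1),\qquad\bar x=1+\gamma(h_2+1)+\|X_3-X_v\|.$$

Divide the rounds into *cycles* by cutting after each far round. Within a cycle, number the rounds from $1$.

**Lemma 5.** *Let $\Theta$ be good. Then $\theta_{22},\theta_{33}<1$, and the following hold.*

*(a) For the first round of a cycle, the agent waits neither at $1$ nor at $u_2$. Every other round is regular. All rounds have $\lambda_j=o(1)$.*

*(b) Some cycle ends with a far round and has $k=\Omega(n^4)$ rounds, and the agent waits at $u_2$ for a positive time in its rounds $3,\dots,k-1$.*

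**Proof.** The agent never waits at $i\in\{2,3\}$, so $R_i\ge\min\{1,\theta_{ii}\}$ throughout. Hence $\theta_{ii}=O(1/n)$. Successive visits to $i$ are at least $h_i$ apart, so Lemma 3(c) gives $h_i\le O(n)$. As in Step 2 of Theorem 1, $h_2=\Omega(n)$.

Targets $2$ and $3$ are consequently active at time zero and after every traversal of the loop. The first round of a cycle thus involves no waiting for either, and $\lambda_1=5\eta+o(1)=o(1)$. Since the return from $3$ to $1$ and the draining of $1$ take time $O(1)$, we also have
$$\text{round } j-1\text{ is near and }\lambda_{j-1}\le h_2/2\ \Longrightarrow\ \text{round }j\text{ is regular}.\tag{7}$$

By Lemma 3, there are $O(1)$ cycles, and $\Omega(n^4)$ rounds precede the last far round. Fix a cycle with $k=\Omega(n^4)$ rounds whose last round is far.

We claim that $\delta>0$. Suppose instead that $\delta\le0$, and let $2\le j\le k$.

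- If $s_j=y_{j-1}+h_2$, then (5) gives $\lambda_j\ge\lambda_{j-1}$.
- Otherwise the agent did not wait at $1$, so $y_j\le z_{j-1}+O(1)$. Then $\lambda_j\ge p_3-O(1)>h_2/2$.

Thus, once $\lambda_j$ exceeds $h_2/2$, it continues to do so. If this happens, then $x_k\ge\lambda_k>\theta_{v1}$. If it does not, rounds $2,\dots,k$ are regular by (7), and $x_k\ge x_2$. Round $2$ is near, so in either case Lemma 4 shows that round $k$ is not far. This contradiction proves the claim.

Since $\delta>0$, (6) gives $\lambda_j\le\max\{\lambda_{j-1},(1+\gamma)\lambda^*\}$ in a regular round. As $\lambda^*=o(1)$, induction using (7) proves (a) in every cycle.

For (b), put $e_j=\lambda_j-\lambda^*$ and $\bar e=\delta/(1+\gamma)$. For $j\ge2$,
$$e_j=\max\{e_{j-1}-\delta,\ -\gamma e_{j-1}\}\ge-\gamma\bar e,$$
and the agent waits at $u_2$ in round $j$ exactly when $e_{j-1}>\bar e$.

Suppose that $e_j\le\bar e$ for some $j$ with $2\le j\le k-2$. Then $|e_j|\le\bar e$, and by induction $e_{j+r}=(-\gamma)^re_j$ for the rest of the cycle. Hence $x_k\ge\min\{x_j,x_{j+1}\}$. Rounds $j$ and $j+1$ are near, so round $k$ cannot be far. This contradiction shows that $e_j>\bar e$ for $2\le j\le k-2$, which is (b). ∎

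**Proof of Theorem 2.**

*Step 1: a nearly optimal policy.* Set to zero the diagonal, $\theta_{w_1f}$, and the thresholds of all forward edges into way points. In the undirected version, give the reverse edges threshold $T+2$, so that they are never used. Choose the remaining three thresholds so that
$$h_2=2n,\qquad\delta=\gamma n^{-2},\qquad\theta_{v1}=\bar x+\lambda^*+\gamma n^2 .$$

In the first round of each cycle, the agent finds $R_2$ and $R_3$ equal to $1+o(1)$. This follows from the initial values for the first cycle, and from the loop length $2n^2+o(1)$ for later ones. Therefore
$$\lambda_1=\lambda^*+(2+o(1))\gamma n^2,\qquad x_1\ge\bar x+\lambda_1>\theta_{v1}.$$
The subsequent rounds are regular. By (6), $\lambda_j$ decreases by $\delta$ per round until it crosses $\lambda^*+\gamma n^2$, and the agent then enters the loop.

Each complete cycle thus has $(1+o(1))n^4$ rounds and lasts $(2+o(1))n^5$. The four estimates in Step 1 of Theorem 1 hold up to factors $1+o(1)$, with targets $2$ and $3$ together in place of target $2$. The initial values add $O(1)$ to $TJ$. Hence $J\le(4+o(1))/n$, proving (i).

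*Step 2: the derivative.* Let $\Theta$ be good. Let $\xi$ change only $\theta_{u_23}$, at rate $a/(1+\gamma)$. Then $\delta'=-1$, while $p_2$, $\lambda^*$ and $\bar x$ are unchanged. In a regular round, (6) gives $y_j'=y_{j-1}'$ and
$$\lambda_j'=\lambda_{j-1}'+1\qquad\text{or}\qquad\lambda_j'=-\gamma\lambda_{j-1}'.\tag{8}$$
The first alternative applies whenever the agent waits at $u_2$ for a positive time.

Within a cycle, therefore, $|\lambda_j'|\le|\lambda_1'|+j$. The loop and the first round of the next cycle contain $O(1)$ events. Each has a time derivative bounded by a constant multiple of the largest earlier one. Since there are $O(1)$ cycles, we obtain $m=O(n^4)$.

The hypotheses of Lemma 1 hold. Services at $2$, $3$ and $f$ end at their diagonal thresholds. Services at $1$ end at zero before a regular round, and at $\theta_{11}$ after a far round.

In the first round of a cycle, only the draining time in $\lambda_1$ varies. Thus $|\lambda_1'|\le2\gamma m=o(1)$, since $\gamma=O(n^{-8})$. Also $|\lambda_j'|\le2m$ always. It follows from (8) that $\lambda_j'\ge-1$ in every round. In the cycle of Lemma 5(b), we obtain the stronger bound
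$$\lambda_j'\ge j-3\qquad(3\le j\le k-1).$$

A regular near round has $g_j=\bar x+\lambda_j+\eta\in[2,3]$ and $g_j'=\lambda_j'$. Applying (2) to these rounds, other than possibly the last, gives
$$TJ'\ge2\sum_{j=3}^{k-1}(j-3)-O(n^4)-O(n^7)=\Omega(n^8).$$
Thus $J'$ has a positive lower bound on the entire good set.

*Step 3: the iteration.* At a good matrix, $\theta_{u_23}>0$ because the agent waits at $u_2$. Also $\theta_{u_23}\le T+1$ because the edge is used. Step 4 of Theorem 1 now proves (iii).

*Step 4: local minimizers.* Let $\Theta$ be good, and move along $-\xi$ with its route prescribed. The event times and the values of $R_1$ at $v$ are continuous and piecewise affine in the displacement.

Move $\theta_{v1}$ at the same time, faster than any of these values changes. Decrease it if ties at $v$ are resolved toward $1$, and increase it otherwise. This is feasible for small displacements: $\theta_{v1}>0$ because the loop is used. All ties are then resolved as before, and all strict comparisons persist. No other routing decision is affected, so the policy follows the prescribed route.

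No event time depends on $\theta_{v1}$. The cost along this ray is therefore continuous and piecewise quadratic, with derivative $-J'$. For small displacements the matrices remain good, so the cost strictly decreases by Step 2. This proves (ii). ∎

**Remark 2.** In the directed version, $v$ is the only branching node. The only fixed priority order not covered by Theorem 2 prefers $w_1$ to $1$. Under that order the agent either never reaches $f$ or never returns to $1$, so no matrix is good. Hence (ii) and (iii) hold for every fixed priority order.

**Remark 3.** Property (ii) concerns the cost function itself, so it applies to any method that ends at a local minimizer. For $K\ge2$, it also shows that the parametric problems in Theorems 1 and 2 do not attain their infima. Property (iii) does not prevent a run from passing through good matrices. It prevents the run from remaining among them.

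## V. Numerical Example

We illustrate Instance I with $n=10$, in the limit of instantaneous service and an infinite horizon. The targets lie at $0$, $1$ and $100$, with rates $1$, $10^{-2}$ and $10^{-6}$. This calculation is not used in the proofs.

Keep $h+\theta_{21}=20$ and $\theta_{f2}=0$. For $\theta_{21}>1$, choose $\theta_{2f}$ so that $k=10^4$ near rounds alternate with one far round in which the agent does not wait at $2$. The period is $P=20k+h+199$. Summing over the gaps gives
$$J=\frac{k(\theta_{21}+1)^2+200^2+10^{-2}\big((k+1)(h+1)^2+198^2\big)+10^{-6}P^2}{2P}.$$

| $\theta_{21}$ | $2$ | $1.5$ | $1.01$ | $\le1$ |
|---|---|---|---|---|
| Wait at target $2$ | $1$ | $0.5$ | $0.01$ | $0$ |
| Long-run cost | $0.516$ | $0.452$ | $0.402$ | $\infty$ |

The cost improves as the wait shrinks. When the wait vanishes, the distant target is no longer visited.

## VI. Conclusions

We have constructed one-agent instances in which threshold policies are nearly optimal, yet all locally optimal thresholds are worse by any prescribed factor. With a zero diagonal and the proximity rule, three collinear targets suffice. With way points, the same holds when all thresholds are free, and on a directed graph it holds under the largest-excess rule as well. Better initialization and step-size selection therefore cannot give the IPA iteration an eventual approximation guarantee on general graphs. A method with such a guarantee must be able to return a point that is not locally optimal, for example by preserving a positive margin in routing decisions. Whether the best local optimum is always within a constant factor of the best threshold policy on complete graphs, or for identical targets, is not settled here.
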